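# Exact efficiency limits for non-parametric longitudinal regression under carry-over: pointwise confidence limits and confidence bands

Claude

*Autonomous unpublished manuscript*

**Summary.** With correlated errors, the Cholesky-based local linear estimator of Yao and Li (2013) has a larger asymptotic variance than the marginal kernel estimator of Wang (2003). We determine how much of this gap can be recovered by inference that remains valid when earlier covariates affect later responses. We assume a fixed number of visits, a joint design density bounded above and below, a covariance that does not vary with the covariate and a known bound on curvature. All results are first-order asymptotics. For each pattern of exogeneity restrictions we obtain the information in closed form. Under carry-over it gives exactly the variance of Yao and Li, and a valid one-sided confidence limit at a point cannot improve on this variance even when carry-over is absent. Confidence bands can improve on it, and we find their smallest possible maximum width. A band that is valid under carry-over can match the best band that assumes strict exogeneity if and only if the ratio of the two variances nowhere exceeds $8-4\sqrt2$. One band attains the optimal width under all stronger patterns, without knowledge of the covariance or the design density.

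*Keywords*: Carry-over; Cholesky decomposition; Confidence band; Higher criticism; Longitudinal data; Minimax lower bound

## 1. Introduction

Repeated measurements on a subject are usually correlated, so residuals from other visits help to predict the current error. Using them reduces variance, but it can introduce bias if the current covariate is related to the errors at those visits. This conflict is well understood for parametric models. Pepe and Anderson (1994) identified the bias, and Lai and Small (2007) classified covariates by the estimating equations that remain valid. Triangular filters that preserve one-sided restrictions go back to Hayashi and Sims (1983). Efficiency bounds for finite dimensional parameters were obtained by Chamberlain (1992) and Ai and Chen (2012) for nested conditioning sets. Hristache and Patilea (2011) treated non-nested sets, for which the bound is generally not explicit.

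We study the non-parametric model

$$y_{ij}=m(x_{ij})+\varepsilon_{ij},\qquad i=1,\ldots,n,\quad j=1,\ldots,J, \tag{1}$$

with independent and identically distributed subjects. Let $f_j$ be the density of $x_{ij}$ and let $\Sigma=(\sigma_{jk})$ be the error covariance, with inverse $(\sigma^{jk})$. Let $\phi_{jk}$ and $d_j^2$ be the coefficients and residual variance in the linear regression of $\varepsilon_{ij}$ on its predecessors. The working independence estimator (Lin and Carroll, 2000), the Cholesky estimator (Yao and Li, 2013) and the marginal kernel estimator (Wang, 2003) have asymptotic variances inversely proportional to

$$\tau_{\rm I}=\sum_j f_j\sigma_{jj}^{-1},\qquad \tau_{\rm C}=\sum_j f_jd_j^{-2},\qquad \tau_{\rm S}=\sum_j f_j\sigma^{jj} \tag{2}$$

respectively. Yao and Li observed that $\tau_{\rm C}\le\tau_{\rm S}$ and suggested reordering the visits to reduce the difference. Their analysis takes the errors to have mean 0 given all the covariates of a subject, which is called strict exogeneity. Related efficiency results under this assumption are in Chen *et al.* (2008) and Cheng *et al.* (2016).

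The Cholesky transformation uses only past residuals, so it needs less than strict exogeneity. It tolerates *carry-over*, in which a covariate affects later responses. Under the conditions in Appendix A, which include a joint design density bounded above and below and a known curvature bound, we prove two results about this larger model.

First, $\tau_{\rm C}$ is its exact information for one-sided inference at a point. No confidence limit that is valid under carry-over can recover any of the gap to $\tau_{\rm S}$, even if its accuracy is assessed only under strict exogeneity.

Second, a simultaneous confidence band can always recover part of the gap. It can recover all of it, uniformly over an interval on which the two informations are constant, exactly when $\tau_{\rm S}/\tau_{\rm C}\le 8-4\sqrt2\approx2.343$. For general designs we give the optimal maximum width as an explicit function of $\tau_{\rm C}$ and $\tau_{\rm S}$. The threshold is then sufficient if it holds at every point, and it is also necessary if the visits share a marginal density. The "only if" statement in the summary requires this common marginal density. Both theorems hold for arbitrary patterns of exogeneity.

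Several tools come from earlier work. The pointwise argument is the two-point method for confidence limits of Cai and Low (2004) and Armstrong and Kolesár (2018), with the class and kernel of Fan (1993). Our contribution there is the information formula and its least favourable laws. Sharp uniform norm constants for a single model are due to Korostelev (1993) and Donoho (1994); see Gaïffas (2007) for random designs. Our band combines a contrast of the Hausman (1978) type with the higher criticism of Donoho and Jin (2004). Its lower bound combines the detection boundary of Ingster (1997) with the boundary for exact support recovery (see Butucea *et al.*, 2018).

Bands cannot in general adapt to smoothness (Low, 1997; Genovese and Wasserman, 2008) unless some functions are removed from the model (Hoffmann and Nickl, 2011). Here nothing is removed, and the adaptation concerns the leading constant. The corresponding trade-off for estimating a scalar was studied by Bickel (1984) and Armstrong *et al.* (2024). To our knowledge, the optimal band width and the threshold $8-4\sqrt2$ are new.

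Section 2 defines the procedures and states the theorems. Section 3 evaluates the bounds for several covariance structures, and Section 4 discusses limitations. Appendix A contains the conditions and proofs.

## 2. Procedures and efficiency bounds

We omit the subject index where possible. A *pattern* is a set $G\subseteq\{1,\ldots,J\}^2$ that contains the diagonal. The statement $(j,k)\in G$ means that $x_j$ is exogenous for $\varepsilon_k$. Write $\mathbf x_{G,k}=(x_j:(j,k)\in G)$.

Fix a design density $f$ and a positive definite $\Sigma$. Let $\mathcal P_G$ be the class of laws that satisfy model (1), conditions 1–3 in Appendix A, $E(\varepsilon\varepsilon^{\rm T})=\Sigma$ and

$$E(\varepsilon_k\mid\mathbf x_{G,k})=0\ \text{ for all }k,\qquad E(\varepsilon_k\varepsilon_l\mid x_j)=\sigma_{kl}\ \text{ if }(j,k),(j,l)\in G. \tag{3}$$

If $G\subseteq H$, then $\mathcal P_H\subseteq\mathcal P_G$. The diagonal pattern ${\rm I}$ specifies only the marginal regressions, and the full pattern ${\rm S}$ is strict exogeneity. The carry-over pattern ${\rm C}=\{(j,k):k\le j\}$ requires $E(\varepsilon_k\mid x_k,\ldots,x_J)=0$. For example, restrictions (3) hold for ${\rm C}$ if

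$$y_k=m(x_k)+\sum_{l<k}m_{kl}(x_l)+u_k,$$

where the covariates are independent, the unknown effects $m_{kl}(x_l)$ are centred and the centred vector $\mathbf u$ is independent of $\mathbf x$. The transpose of ${\rm C}$ allows feedback from responses to later covariates.

Let $A_j=\{k:(j,k)\in G\}$. Invert the submatrix of $\Sigma$ indexed by $A_j$, take the column belonging to $j$ and pad it with 0s to obtain $\mathbf w_j^G=(w^G_{j1},\ldots,w^G_{jJ})^{\rm T}$. Then $1/w_{jj}^G$ is the residual variance of $\varepsilon_j$ after linear regression on the other errors in $A_j$. Define

$$\tau_G(t)=\sum_{j=1}^J f_j(t)\,w^G_{jj}. \tag{4}$$

This agrees with expression (2) for ${\rm I}$, ${\rm C}$ and ${\rm S}$. On $A_j$, the vector $\Sigma\mathbf w_j^G$ coincides with the $j$th unit vector. Hence

$$(\mathbf w_j^G)^{\rm T}\Sigma\,\mathbf w_j^H=w_{jj}^G\qquad\text{whenever }G\subseteq H. \tag{5}$$

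### 2.1. Local linear estimate

Reserve $n_0=\lceil n/\log n\rceil$ subjects as a pilot sample, and divide $[0,1]$ into $\lceil n^{1/2}\rceil$ equal bins. From the pilot sample compute the regressogram $\tilde m$ of $y_{i1}$ on $x_{i1}$ and the histograms $\hat f_j$. Put $\hat\varepsilon_{ij}=y_{ij}-\tilde m(x_{ij})$, and let $\hat\Sigma$ be the pilot average of $\hat\varepsilon_i\hat\varepsilon_i^{\rm T}$.

A hat on a function of $\Sigma$ and the $f_j$ denotes its plug-in estimate. Sums over $i$ run over the other $n_1=n-n_0$ subjects. Bandwidths may depend on the pilot sample and are rounded up to a multiple of $n^{-1/2}$. We write $K_h(u)=K(u/h)/h$.

Let $\hat m_G(x_0)$ be the intercept in the local linear regression of

$$y^*_{ij}=y_{ij}+\sum_{k\ne j}(\hat w^G_{jk}/\hat w^G_{jj})\,\hat\varepsilon_{ik} \tag{6}$$

on $x_{ij}-x_0$, with weights $\hat w^G_{jj}K_h(x_{ij}-x_0)$ and the Epanechnikov kernel $K(u)=\frac34(1-u^2)_+$.

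For $G={\rm C}$, the response is $y_{ij}-\sum_{k<j}\hat\phi_{jk}\hat\varepsilon_{ik}$ and $\hat w_{jj}^G=\hat d_j^{-2}$. This is the estimator of Yao and Li (2013) with different preliminary estimates. As in Linton *et al.* (2003), the preliminary curve is undersmoothed.

### 2.2. Confidence band

We use the following result on optimal recovery (Donoho, 1994; Leonov, 1997, 1999; see also Gaïffas, 2007). Among functions on $\mathbb R$ with a 1-Lipschitz derivative and $L_2$-norm at most 1, the value at 0 is maximized by an even, compactly supported function $\psi$ with $\|\psi\|_2=1$. The kernel $K=\psi/\int\psi$ satisfies

$$\Big|\int Kq-q(0)\Big|\le B:=\psi(0)-\|K\|_2 \tag{7}$$

for every $q$ with a 1-Lipschitz derivative. The band uses this kernel.

For $G\subseteq H$ put $\kappa(t)=\tau_H(t)/\tau_G(t)\ge1$, and define

$$\tau_{G,H}(t)=\frac{\tau_H(t)}{\Lambda\{\kappa(t)\}^2},\qquad
\Lambda(\kappa)=\begin{cases}1,&1\le\kappa\le8-4\sqrt2,\\[4pt] \dfrac{1+\sqrt{1+\kappa}}{2\sqrt2},&8-4\sqrt2\le\kappa\le3,\\[10pt] \dfrac{\kappa}{2\sqrt{\kappa-1}},&\kappa\ge3.\end{cases} \tag{8}$$

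Fix a compact interval $\mathcal X\subset(0,1)$ of positive length. Let $\mathcal T$ be a grid of $M=\lceil n^{1/5}\rceil$ equally spaced points of $\mathcal X$, including its end points, and let $\lambda=(2\log M)^{1/2}$. Let $\eta$ be the reciprocal of a positive integer and put $\mathcal U=\{\eta,2\eta,\ldots,1\}$. Write $\pi(x)=P\{|N(0,1)|>x\}$.

Let $L$ be the curvature bound in condition 3. For each $H\supseteq G$ use the bandwidth

$$h=\Big\{\lambda^2\Big/\Big(nL^2\min_{\mathcal X}\hat\tau_{G,H}\Big)\Big\}^{1/5}. \tag{9}$$

With this bandwidth, define for $F=G$ and $F=H$

$$\check m_F(t)=\int K_h(u-t)\tilde m(u)\,{\rm d}u+\frac1{n_1}\sum_iQ_i^F(t),\qquad Q_i^F(t)=\sum_jK_h(x_{ij}-t)\frac{(\hat{\mathbf w}_j^F)^{\rm T}\hat\varepsilon_i}{\hat\tau_F(x_{ij})},$$

and $s_F(t)=\|K\|_2\{n_1h\hat\tau_F(t)\}^{-1/2}$. The band is built in four steps.

*Step 1.* Taking $H=G$, form the intervals $\check m_G(t)\pm\{BLh^2+(1+\eta)\lambda s_G(t)\}$ for $t\in\mathcal T$.

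*Step 2.* For each $H\supset G$ with $\min_{\mathcal X}\hat\kappa>1+1/\log n$, put $c=c(t)=\{\hat\kappa(t)-1\}^{1/2}$ and

$$Z_1(t)=\frac{\check m_H(t)}{s_H(t)},\qquad Z_2(t)=\frac{\check m_G(t)-\check m_H(t)}{c\,s_H(t)}.$$

Given the pilot sample, $\mathbf Z(t)=(Z_1,Z_2)^{\rm T}$ is an average of $n_1$ independent vectors. Let $\hat V_t$ be their sample covariance divided by $n_1$, and let $N(u)=\#\{t\in\mathcal T:|Z_2(t)|>u\lambda\}$. Accept $H$ if

$$\begin{gathered}\max_{\mathcal T}\|\hat V_t-I_2\|\le n^{-1/8},\qquad \max_{\mathcal T}|Z_2(t)|\le(1+\eta)\lambda,\\ N(u)\le M\pi(u\lambda)+M^{(1-u^2)/2+\eta}\quad\text{for all }u\in\mathcal U.\end{gathered} \tag{10}$$

*Step 3.* For each accepted $H$, each $t\in\mathcal T$ and $0\le v\le c$, put $T_v=s_H(Z_1+vZ_2)$ and

$$p_0(v)=(1+v^2)^{1/2},\qquad p_1(v)=\max\Big[c-v,\ \Big\{\frac{1+v^2+(c-v)^2}2\Big\}^{1/2}\Big].$$

With $e=BLh^2+3(1+c)\eta^{1/2}\lambda s_H$, form the lower and upper limits

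$$\min_{r=0,1}\max_v\{T_v-\lambda s_Hp_r(v)\}-e,\qquad \max_{r=0,1}\min_v\{T_v+\lambda s_Hp_r(v)\}+e. \tag{11}$$

*Step 4.* At each grid point take the largest lower limit and the smallest upper limit from steps 1 and 3. Interpolate both linearly.

The two values of $r$ correspond to two kinds of grid point. Where $\check m_H$ has little extra bias, there may be as many as $M$ points, so the largest noise can be of size $\lambda$. Points with appreciable extra bias must be few if test (10) accepts, so their largest noise is smaller. A simultaneous band therefore has room for some undetected bias.

### 2.3. Theoretical comparison

Call an upper confidence limit for $m(x_0)$, or a band for $m$ on $\mathcal X$, *honest over* $\mathcal P_G$ at level $1-\alpha$ if

$$\limsup_n\sup_{P\in\mathcal P_G}P(\text{failure to cover})\le\alpha.$$

Let $z_\alpha$ be the upper $\alpha$-quantile of $N(0,1)$. The lower bounds below allow procedures that know $f$ and $\Sigma$. The procedures of Sections 2.1 and 2.2 use neither.

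**Theorem 1.** Assume conditions 1, 2 and 3(a), with $x_0\in(0,1)$. Let $G$ and $H$ be any patterns. For $\alpha,\alpha'>0$ with $\alpha+\alpha'<1$, put

$$E_n=L^{1/5}\Big\{\frac{15(z_\alpha+z_{\alpha'})^2}{16\,n\,\tau_{G\cap H}(x_0)}\Big\}^{2/5}.$$

(a) If $nh^5$ tends in probability to a positive constant, uniformly over $\mathcal P_G$, then
$$\hat m_G(x_0)-m(x_0)=B_n+\Big\{\frac3{5nh\tau_G(x_0)}\Big\}^{1/2}\zeta_n,$$
where $|B_n|\le Lh^2/10$ and $\zeta_n\to N(0,1)$ in distribution, uniformly over $\mathcal P_G$.

(b) For every upper limit $U$ that is honest over $\mathcal P_G$ at level $1-\alpha$ and every $0<\omega<1$,
$$\liminf_n\sup_{P\in\mathcal P_H}P\{U-m(x_0)>\omega E_n\}>\alpha'.$$

(c) There is an upper limit $U$ based on $\hat m_{G\cap H}(x_0)$ that is honest over $\mathcal P_G$ at level $1-\alpha$ and satisfies, for every $\omega>1$,
$$\limsup_n\sup_{P\in\mathcal P_H}P\{U-m(x_0)>\omega E_n\}\le\alpha'.$$

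Taking $G=H={\rm C}$ shows that no estimator, linear or not, can satisfy part (a) with the same bias bound and a variance below that of Yao and Li. In particular, no reordering can reduce the variance and remain valid under carry-over. Taking $G={\rm C}$ and $H={\rm S}$ gives the same bound, so nothing is gained when carry-over happens to be absent. If $H$ is the transpose of $G={\rm C}$, then $G\cap H={\rm I}$. Thus working independence is minimax for an analyst who knows that only one of carry-over and feedback occurs, but not which.

For a band, let $W$ denote its maximum half-width on $\mathcal X$. Put

$$W_n(G,H)=\psi(0)L^{1/5}\Big\{\frac{2\log n}{5n\min_{\mathcal X}\tau_{G,H}}\Big\}^{2/5}.$$

**Theorem 2.** Assume conditions 1, 2 and 3(b). Let $G$ be any pattern and let $0<\alpha<1$.

(a) For every band that is honest over $\mathcal P_G$ at level $1-\alpha$, every $H\supseteq G$ and every $0<\omega<1$,
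$$\liminf_n\sup_{P\in\mathcal P_H}P\{W>\omega W_n(G,H)\}\ge1-\alpha.$$

(b) The coverage probability of the band in Section 2.2 tends to 1 uniformly over $\mathcal P_G$. For every $H\supseteq G$, this band satisfies
$$\sup_{P\in\mathcal P_H}P\{W>(1+10\eta^{1/2})W_n(G,H)\}\to0.$$

Since $\eta$ can be arbitrarily small, $W_n(G,H)$ is the exact first-order half-width. A band that may assume $H$ has optimal half-width $W_n(H,H)$. Comparing the two gives the following consequence.

**Corollary 1.** Under the conditions of theorem 2, let $G\subseteq H$. If $\kappa(t)\le8-4\sqrt2$ on $\mathcal X$, then $W_n(G,H)=W_n(H,H)$. If $f_1=\cdots=f_J$, then $\kappa$ is constant and

$$W_n(G,H)/W_n(H,H)=\Lambda(\kappa)^{4/5},$$

which equals 1 if and only if $\kappa\le8-4\sqrt2$.

Formula (8) also gives $\tau_G<\tau_{G,H}<4\tau_G$ whenever $\kappa>1$. An honest band can therefore always profit from additional information, but it cannot gain more than a factor of 4 in effective sample size.

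## 3. Numerical examples

We evaluate the bounds for uniform marginal densities and $H={\rm S}$. Relative to a procedure that assumes strict exogeneity, honesty over $\mathcal P_G$ multiplies the pointwise excess length by $\kappa^{2/5}$ and the band width by $\Lambda(\kappa)^{4/5}$. Table 1 reports these limiting factors. They are computed from the formulae and are not simulation results.

**Table 1.** Cost of honesty when the covariates are in fact strictly exogenous

| Covariance | $J$ | $\kappa$, $G={\rm C}$ | Point | Band | $\kappa$, $G={\rm I}$ | Point | Band |
|---|---|---|---|---|---|---|---|
| Exchangeable, $\rho=0.6$ | 6 | 1.211 | 1.080 | 1 | 2.125 | 1.352 | 1 |
| AR(1), $\rho=0.6$ | 6 | 1.319 | 1.117 | 1 | 1.938 | 1.303 | 1 |
| AR(1), $\rho=0.9$ | 6 | 1.780 | 1.260 | 1 | 8.105 | 2.309 | 1.398 |
| Differenced noise | 12 | 2.851 | 1.521 | 1.038 | 4.667 | 1.852 | 1.171 |
| Differenced noise | 24 | 4.909 | 1.890 | 1.189 | 8.667 | 2.372 | 1.431 |

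### 3.1. Example 1

The first two rows are cases II and III in example 1 of Yao and Li (2013). In both, a band can be honest over the largest class $\mathcal P_{\rm I}$ and lose nothing under strict exogeneity.

For AR(1) errors in general,
$$\tau_{\rm S}/\tau_{\rm C}=\{J+(J-2)\rho^2\}/(J-\rho^2)<2.$$
For exchangeable errors with unit variance and $0\le\rho<1$,
$$d_j^{-2}=(1-\rho)^{-1}\big[1-\rho/\{1+(j-1)\rho\}\big].$$
This is positive and concave in $j$, so $\tau_{\rm C}>Jd_J^{-2}/2=\tau_{\rm S}/2$. In both families, protecting a band against carry-over has no first-order cost for any $J$.

### 3.2. Example 2

Let $\varepsilon_j=u_j-u_{j-1}$, where $u_0,\ldots,u_J$ are uncorrelated with unit variance. Then $\tau_{\rm C}=\sum_{j\le J}j/(j+1)$ and $\tau_{\rm S}=J(J+2)/6$, so the ratio is unbounded in $J$. For $G={\rm C}$, the last two rows of Table 1 lie in the second and third regimes of formula (8).

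## 4. Concluding remarks

Under our conditions, the difference between the Cholesky variance and the marginal kernel variance is the exact cost of allowing carry-over in pointwise inference. For bands the cost is smaller, and it vanishes for the covariance structures of example 1.

The band is designed to attain the limiting constant. Its approximation errors decay slowly, and we make no claim about its finite sample performance. The proofs use second-order smoothness with known $L$. They do not cover unbalanced data, covariate-dependent covariances or tied covariates such as those in example 2 of Yao and Li (2013).

## Appendix A: Proofs

The number of visits $J$ is fixed, and $L$ and $C_0$ are positive constants.

*Condition 1.* The density $f$ of $\mathbf x$ on $[0,1]^J$ is bounded and bounded away from 0. Its marginals $f_j$ are Lipschitz.

*Condition 2.* Both $|m|$ and the Lipschitz constant of $m$ are at most $C_0$, and $E\{\exp(\|\varepsilon\|/C_0)\mid\mathbf x\}\le2$. The constant $C_0$ is large enough that the last inequality is strict for $\varepsilon\sim N(0,\Sigma)$.

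*Condition 3.* One of the following holds, as specified in each theorem:

(a) $m'(x_0)$ exists and $|m(t)-m(x_0)-m'(x_0)(t-x_0)|\le L(t-x_0)^2/2$ for all $t$;

(b) $m'$ exists and is $L$-Lipschitz on $[0,1]$.

We write $\tilde O(a_n)$ for $O(a_n\log^Cn)$ with some constant $C$. Constants do not depend on the law within a class. To prove a uniform statement, we work along an arbitrary sequence of laws. Procedures may be defined arbitrarily on events, of vanishing probability, where a required inverse does not exist. Let $\Delta=\tilde m-m$, and let $f_{jk}$ be the density of $(x_j,x_k)$.

**Lemma 1.** Let $\mathcal Q_n$ be a non-random set of at most $n$ uniformly bounded functions. With probability tending to 1 uniformly over $\mathcal P_{\rm I}$,

$$\|\Delta\|_\infty+\max_j\|\hat f_j-f_j\|_\infty+\|\hat\Sigma-\Sigma\|=\tilde O(n^{-1/4}),\qquad \max_{q\in\mathcal Q_n}\Big|\int q\Delta\Big|=\tilde O(n^{-1/2}).$$

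*Proof.* Each bin count has mean of order $n_0n^{-1/2}$. By Bernstein's inequality all counts have relative error $\tilde O(n^{-1/4})$. Together with the Lipschitz condition, this bounds $\hat f_j-f_j$.

Given the pilot values $x_{i1}$, the $\varepsilon_{i1}$ are independent, centred and uniformly subexponential. On each bin, $\Delta$ is their average plus $O(n^{-1/2})$. Hence $\int q\Delta$ is, up to $O(n^{-1/2})$, a linear combination of them with coefficients $O(1/n_0)$. Bernstein's inequality and a union bound give both statements about $\Delta$.

Finally, $\hat\Sigma$ differs from the pilot average of $\varepsilon_i\varepsilon_i^{\rm T}$ by $O_p(\|\Delta\|_\infty)$, and that average is $\Sigma+O_p(n_0^{-1/2})$. ∎

In the proofs of upper bounds we condition on a pilot sample satisfying lemma 1. The functions $q$ that we need are indexed by the bandwidth, the grid point and finitely many other choices. Because bandwidths are rounded, there are $O(n^{1/2}M)$ possibilities, and we include them all in $\mathcal Q_n$.

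For the lower bounds, call $\mathbf b=(\mathbf b_1,\ldots,\mathbf b_J)$, with $\mathbf b_j\in\mathbb R^J$, *compatible with* $G$ if $b_{jk}=1(j=k)$ for all $(j,k)\in G$. The vectors $\mathbf b_j^G=\Sigma\mathbf w_j^G$ are compatible with $G$. For compatible $\mathbf b$ and bounded $\delta$, let $\boldsymbol\mu[\delta,\mathbf b,G](\mathbf x)$ have $k$th component

$$\delta(x_k)+\sum_{j:(j,k)\notin G}b_{jk}\big[\delta(x_j)-E\{\delta(x_j)\mid\mathbf x_{G,k}\}\big].$$

The conditional mean of this component given $\mathbf x_{G,k}$ is $\delta(x_k)$.

**Lemma 2.**

(a) Uniformly in $\mathbf x$, $\boldsymbol\mu[\delta,\mathbf b,G]=\sum_j\mathbf b_j\delta(x_j)+O(\|\delta\|_1)$. For two such functions, possibly with different patterns,
$$E(\boldsymbol\mu^{\rm T}\Sigma^{-1}\bar{\boldsymbol\mu})=\sum_j\mathbf b_j^{\rm T}\Sigma^{-1}\bar{\mathbf b}_j\int f_j\delta\bar\delta+O(\|\delta\|_1\|\bar\delta\|_1).$$

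(b) Suppose that $m$ satisfies conditions 2 and 3, that $E(\mu_k\mid\mathbf x_{G,k})=m(x_k)$ for all $k$ and that $\|\boldsymbol\mu\|_\infty+\|m\|_\infty=o(n^{-1/4})$. For large $n$ there is a law in $\mathcal P_G$ with regression function $m$ whose sample of size $n$ is within $o(1)$ in total variation of a sample from $\mathbf x\sim f$, $\mathbf y\mid\mathbf x\sim N(\boldsymbol\mu,\Sigma)$.

*Proof.* By condition 1, conditional densities of $x_j$ given other covariates are bounded, as are the $f_{jk}$ for $j\ne k$. This gives part (a).

For part (b), put $r_k=\mu_k-m(x_k)$ and take $\mathbf y\mid\mathbf x\sim N(\boldsymbol\mu,\Sigma-\mathbf r\mathbf r^{\rm T})$. Then $E(\varepsilon\varepsilon^{\rm T}\mid\mathbf x)=\Sigma$, restrictions (3) hold, and condition 2 holds for large $n$. The Kullback–Leibler divergence between the two samples is $O(n\|\mathbf r\|_\infty^4)=o(1)$. ∎

### A.1. Proof of theorem 1

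(a) Omit the superscript $G$ and put $\mathbf a_{ij}=(1,(x_{ij}-x_0)/h)^{\rm T}$. By Chebyshev's inequality,

$$n_1^{-1}\sum_{i,j}\hat w_{jj}K_h(x_{ij}-x_0)\mathbf a_{ij}\mathbf a_{ij}^{\rm T}\to\tau_G(x_0)\,{\rm diag}(1,\tfrac15)$$

in probability. The fit reproduces linear functions. By condition 3(a), the Taylor remainder of $m$ therefore contributes at most $Lh^2\{1/10+o_p(1)\}$ in absolute value to the intercept. From equation (6),

$$\hat w_{jj}\{y^*_{ij}-m(x_{ij})\}=\hat{\mathbf w}_j^{\rm T}\varepsilon_i-\sum_{k\ne j}\hat w_{jk}\Delta(x_{ik}).$$

For $k\neq j$, consider the average over $i$ of $K_h(x_{ij}-x_0)\mathbf a_{ij}\Delta(x_{ik})$. Its coordinates have means $\int q\Delta$, where
$$q(v)=\int K_h(u-x_0)\{(u-x_0)/h\}^lf_{jk}(u,v)\,{\rm d}u,\qquad l=0,1,$$
and variances $O\{\|\Delta\|_\infty^2/(nh)\}$. By lemma 1 this average is $o_p(n^{-2/5})$.

By restrictions (3), the average of $\sum_jK_h(x_{ij}-x_0)\mathbf a_{ij}\hat{\mathbf w}_j^{\rm T}\varepsilon_i$ is centred, and it is $O_p\{(nh)^{-1/2}\}$. Products from different visits contribute $O(1/n)$ to its covariance. By equation (5) and $\int K^2=3/5$, its first coordinate has variance $\{3\tau_G(x_0)/5+o(1)\}/(nh)$. The Lyapunov ratio is $O\{(nh)^{-1/2}\}$, so the central limit theorem applies. Absorbing the negligible terms into $\zeta_n$ proves part (a).

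(b) Let $F=G\cap H$. Define $b^+_{jk}=1(j=k)$ on $G$ and $b^+_{jk}=2b^F_{jk}$ off $G$, and put $\mathbf b^-=2\mathbf b^F-\mathbf b^+$. Then $\mathbf b^+$ is compatible with $G$. Checking $F$ and $H\setminus G$ separately shows that $\mathbf b^-$ is compatible with $H$.

Choose $\omega<\omega'<1$ and define $h$ by $Lh^2=\omega'E_n$. Let $\delta(t)=\frac L2\{h^2-(t-x_0)^2\}_+$, which satisfies condition 3(a) and has $\|\delta\|_2^2=4L^2h^5/15$. Lemma 2(b) gives laws $P_+\in\mathcal P_G$ and $P_-\in\mathcal P_H$ with regression functions $\delta$ and $-\delta$ and conditional means

$$\boldsymbol\mu_+=\boldsymbol\mu[\delta,\mathbf b^+,G],\qquad \boldsymbol\mu_-=\boldsymbol\mu[-\delta,\mathbf b^-,H].$$

It also allows us to replace both conditional covariances by $\Sigma$.

Given the design, the squared Mahalanobis distance between the two samples is a sum of $n$ independent terms. Its variance is $O(nh^9)=o(1)$. By lemma 2(a) and equation (5), its mean is

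$$4n\tau_F(x_0)\|\delta\|_2^2+o(1)\to D^2,\qquad D=(\omega')^{5/4}(z_\alpha+z_{\alpha'}).$$

The log-likelihood ratio is thus asymptotically $N(\pm D^2/2,D^2)$ under $P_\pm$. Honesty gives $P_+\{U<\delta(x_0)\}\le\alpha+o(1)$. By the Neyman–Pearson lemma,

$$\liminf_n P_-\{U\ge\delta(x_0)\}\ge P\{N(0,1)>D-z_\alpha\}>\alpha'.$$

Under $P_-$, this event implies $U-m(x_0)\ge Lh^2>\omega E_n$.

(c) Again let $F=G\cap H$. Choose $h$ by $Lh^2=\hat E_n$, put $s=[3/\{5nh\hat\tau_F(x_0)\}]^{1/2}$ and set

$$U=\hat m_F(x_0)+Lh^2/10+z_\alpha s.$$

Part (a) holds over $\mathcal P_F\supseteq\mathcal P_G\cup\mathcal P_H$. It shows that $U$ is honest and that

$$U-m(x_0)\le Lh^2/5+\{z_\alpha+\zeta_n+o_p(1)\}s.$$

The choice of $h$ gives $(z_\alpha+z_{\alpha'})s=\{4/5+o(1)\}Lh^2$, which proves the claim. ∎

### A.2. Proof of theorem 2, part (a)

Both parts of theorem 2 use the strictly decreasing function

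$$g(a)=\begin{cases}\frac12-a^2,&0\le a\le\frac12,\\ (1-a)^2,&\frac12\le a\le1.\end{cases}$$

This is the detection boundary of Ingster (1997) and Donoho and Jin (2004), written as an exponent for the number of non-zero means. We prove the facts about it that we need.

Fix $0<\omega<1$. It suffices to prove the assertion with $\omega^3$ in place of $\omega$. Let $t_*$ minimize $\tau_{G,H}$ on $\mathcal X$. In this subsection $\tau_G$, $\tau_H$, $\kappa$, $\Lambda$ and $c=(\kappa-1)^{1/2}$ are evaluated at $t_*$.

*Reduction to a sequence model.* Define $h$ by $L^2h^5=\lambda^2\Lambda^2/(n\tau_H)$, so that $Lh^2\psi(0)/W_n(G,H)\to1$. Let $M'=\lfloor1/(h\log n)\rfloor=M^{1+o(1)}$. Choose $t_1,\ldots,t_{M'}\in\mathcal X$ within $O(1/\log n)$ of $t_*$ such that the functions

$$\delta_\ell(t)=(nh)^{-1/2}\psi\{(t-t_\ell)/h\}$$

are supported on disjoint intervals. For $F=G,H$ write $\boldsymbol\mu_\ell^F=\boldsymbol\mu[\delta_\ell,\mathbf b^F,F]$, and put

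$$\mathbf u_{\ell1}=\frac{\boldsymbol\mu^H_\ell}{\tau_H^{1/2}},\qquad \mathbf u_{\ell2}=\frac{\kappa\boldsymbol\mu_\ell^G-\boldsymbol\mu_\ell^H}{c\,\tau_H^{1/2}}.$$

If $c=0$, omit $\mathbf u_{\ell2}$; it is not used in that case.

Let $\Gamma$ be the Gram matrix of these functions for the inner product $\sum_{i=1}^n\mathbf u(\mathbf x_i)^{\rm T}\Sigma^{-1}\bar{\mathbf u}(\mathbf x_i)$. By lemma 2(a) and equation (5), the expected inner products of the pairs $(\boldsymbol\mu^G_\ell,\boldsymbol\mu^G_\ell)$, $(\boldsymbol\mu^G_\ell,\boldsymbol\mu^H_\ell)$ and $(\boldsymbol\mu^H_\ell,\boldsymbol\mu^H_\ell)$ tend uniformly to $\tau_G$, $\tau_G$ and $\tau_H$. Hence the diagonal blocks of $E\Gamma$ tend to the identity. Its other entries are $O(h)$, and $M'h\to0$. Each entry of $\Gamma$ has variance $O\{(nh)^{-1}\}$, and $M'^2/(nh)\to0$. Therefore $\|\Gamma-I\|\to0$ in probability.

For uniformly bounded $\theta_\ell\in\mathbb R^2$ with $|\theta_{\ell1}+c\theta_{\ell2}|\le\Lambda$, consider

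$$\boldsymbol\mu=\omega^2\lambda\sum_\ell(\theta_{\ell1}\mathbf u_{\ell1}+\theta_{\ell2}\mathbf u_{\ell2}),\qquad m(t)=\omega^2Lh^2\sum_\ell\frac{\theta_{\ell1}+c\theta_{\ell2}}{\Lambda}\,\psi\Big(\frac{t-t_\ell}h\Big). \tag{12}$$

Then $m$ satisfies condition 3(b), $E(\mu_k\mid\mathbf x_{G,k})=m(x_k)$ and $\|\boldsymbol\mu\|_\infty=O(h^2)$. Lemma 2(b) gives a law in $\mathcal P_G$, which lies in $\mathcal P_H$ if every $\theta_{\ell2}=0$.

Up to $o(1)$ in total variation, the whitened responses given the design are $N(\omega^2\lambda X\theta,I)$, where $X^{\rm T}X=\Gamma$. Suppose that we instead observe independent vectors

$$Y_\ell\sim N(\omega\lambda\theta_\ell,I_2),\qquad \ell=1,\ldots,M'. \tag{13}$$

We can draw the design independently of $Y$. With probability tending to 1, $I-\omega^2XX^{\rm T}$ is positive semidefinite. Adding normal noise with this covariance to $\omega XY$ then reproduces the responses. So every band can be treated as a randomized procedure in model (13), with an error in probabilities that is $o(1)$ uniformly in $\theta$.

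*Two priors.* In the three regimes of formula (8), take respectively

$$(s,a)=(1,0),\qquad \Big(\frac1{\sqrt{1+\kappa}},\ \frac c{\sqrt{2(1+\kappa)}}\Big),\qquad (c^{-2},\,1-c^{-2}).$$

In the last two regimes $s^2=g(a)$. The quantity $\{(1+s)^2-a^2\}^{1/2}$ equals $2$, $\sqrt2(s+\frac12)$ and $2/c$ in the three regimes, and in each it equals $2\Lambda-ca$. Define

$$\theta^-=(-\Lambda,0),\qquad\theta^0=(\Lambda-ca,0),\qquad\theta^+=(\Lambda-ca,a).$$

All three points satisfy $|\theta_1+c\theta_2|\le\Lambda$. Moreover $\theta_1+c\theta_2=\pm\Lambda$ at $\theta^\pm$, and $\|\theta^+-\theta^-\|=1+s$.

Let $\epsilon=M^{s^2-1}$. Under prior $\Pi_0$, the $\theta_\ell$ are independently $\theta^-$ or $\theta^0$ with equal probabilities. Under $\Pi_1$, they are independently $\theta^-$, $\theta^0$ or $\theta^+$ with probabilities $\frac12$, $\frac12(1-\epsilon)$ and $\frac12\epsilon$. Thus $\Pi_0$ is supported on $\mathcal P_H$ and $\Pi_1$ on $\mathcal P_G$.

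*The priors cannot be distinguished.* If $a=0$ they coincide. Otherwise put $a'=\omega a$, so that $g(a')>g(a)=s^2$. Let $\zeta\sim N(0,1)$ and $R=\exp(a'\lambda\zeta-a'^2\lambda^2/2)$. By convexity, the squared Hellinger distance between the two laws of one $Y_\ell$ is at most

$$E\big[\{1+\epsilon(R-1)\}^{1/2}-1\big]^2\le E\min\{\epsilon^2(R-1)^2,\ \epsilon|R-1|\}.$$

If $a'\le\frac12$, this is at most $\epsilon^2ER^2=M^{-1+2\{g(a)-g(a')\}}$. If $a'>\frac12$, then $s^2\le\frac14$, and splitting at $\zeta=\lambda$ gives the bound

$$\epsilon^2+\epsilon^2E(R^2;\zeta\le\lambda)+\epsilon E(R;\zeta>\lambda)\le\epsilon^2+\epsilon^2M^{1-2g(a')}+\epsilon M^{-g(a')}.$$

In both cases the bound is $o(1/M)$. Since $M'\le M$ for large $n$, the two laws of $Y$ are within $o(1)$ in total variation.

*The signs cannot all be recovered.* Consider any rule that assigns a sign to each $\ell$. Say that it succeeds if every $\theta^-$ receives a minus and every $\theta^+$ a plus. Let $\varphi_\pm$ be the density of $N(\omega\lambda\theta^\pm,I_2)$.

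Under $\Pi_1$, the $\theta_\ell$ are independent given $Y$. Whichever sign is assigned to $\ell$, it fails with conditional probability at least the smaller of the posterior probabilities of $\theta^-$ and $\theta^+$. The success probability is therefore at most $(1-p)^{M'}$, where

$$p=\tfrac12\int\min(\varphi_-,\epsilon\varphi_+).$$

One point of the segment joining the two means is at distance $\omega\lambda$ from $\omega\lambda\theta^-$ and $\omega s\lambda$ from $\omega\lambda\theta^+$. On the unit disc about that point,

$$\varphi_-\ge M^{-\omega^2+o(1)},\qquad \epsilon\varphi_+\ge M^{-1+s^2(1-\omega^2)+o(1)}.$$

Since $s>0$ and $\omega<1$, we have $M'p\to\infty$. The success probability tends to 0.

*Conclusion.* By expression (12), $m(t_\ell)=\pm\{\omega^2+o(1)\}W_n(G,H)$ at $\theta^\pm$. If a band covers $m$ and $W\le\omega^3W_n(G,H)$, the signs of its centre at the $t_\ell$ form a successful rule. Honesty therefore implies that $W\le\omega^3W_n(G,H)$ has probability at most $\alpha+o(1)$ under $\Pi_1$. The same holds under $\Pi_0$, which is supported on $\mathcal P_H$. ∎

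### A.3. Proof of theorem 2, part (b)

There are finitely many patterns, so we may treat one $H\supseteq G$ at a time. Since $w^H_{jj}\ge w^G_{jj}$ and the $f_j$ are bounded above and below, either $\kappa\equiv1$ or $\kappa-1$ is bounded away from 0. In the first case step 2 eventually omits $H$, and $W_n(G,H)=W_n(G,G)$. Statements about $\mathbf Z$ below refer to the second case, in which $H$ is eventually tested.

*Moments.* For $F=G,H$ and any law in $\mathcal P_G$, conditions 1 and 2 give

$$E|Q_i^F(t)|^p=O(h^{1-p}),\qquad p=1,\ldots,4. \tag{14}$$

Call $t$ and $t'$ *distant* if their kernel windows are disjoint. For distant points, a product of two such summands involves only distinct visits, so its expectation is $O(1)$. Each grid point is distant from all but $O(Mh)=\tilde O(1)$ others.

Under $\mathcal P_F$ we have $E\{(\hat{\mathbf w}^F_j)^{\rm T}\varepsilon\mid x_j\}=0$. Hence $E\check m_F(t)-\int K_h(u-t)m(u)\,{\rm d}u$ equals

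$$\int K_h(u-t)\Delta(u)\Big\{1-\frac{\sum_jf_j(u)\hat w^F_{jj}}{\hat\tau_F(u)}\Big\}{\rm d}u-\sum_{j\ne k}\iint K_h(u-t)\frac{\hat w_{jk}^F}{\hat\tau_F(u)}f_{jk}(u,v)\Delta(v)\,{\rm d}u\,{\rm d}v.$$

The first integral contains two factors that are $\tilde O(n^{-1/4})$. In the second term, removing the hats costs $\tilde O(n^{-1/2})$ and leaves integrals of the form $\int q\Delta$. By lemma 1, uniformly on $\mathcal T$,

$$E\check m_F(t)=\int K_h(u-t)m(u)\,{\rm d}u+\tilde O(n^{-1/2})\quad\text{under }\mathcal P_F. \tag{15}$$

By inequality (7), the integral is within $BLh^2$ of $m(t)$.

For covariances, replacing estimates and residuals by their targets changes $h\,{\rm cov}(Q_i^G,Q_i^H)$ by $\tilde O(n^{-1/4})$. Products of means, products from distinct visits and the variation of the $f_j$ over a window each contribute $O(h)$. By expressions (3) and (5),

$$h\,{\rm cov}\{Q_i^G(t),Q_i^H(t)\}=\|K\|_2^2/\tau_H(t)+\tilde O(n^{-1/5})\quad\text{under }\mathcal P_H. \tag{16}$$

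This holds for any nested pair, including equal patterns. Write $V_t={\rm cov}\{\mathbf Z(t)\}$. Equations (15) and (16) give

$$V_t=I_2+\tilde O(n^{-1/5}),\qquad EZ_2(t)=\tilde O(n^{-1/10})\quad\text{under }\mathcal P_H. \tag{17}$$

Under any law in $\mathcal P_G$, bound (14) gives $E\|\hat V_t-V_t\|^2=O\{(nh)^{-1}\}$. By Chebyshev's inequality and a union bound,

$$P\big(\max_{\mathcal T}\|\hat V_t-V_t\|>n^{-1/8}/2\big)\to0. \tag{18}$$

*Normal approximation.* In fixed dimension, the normal approximation to a standardized sum of $n_1$ independent and identically distributed vectors has error at most $Cn_1^{-1/2}E\|X\|^3$ on convex sets, where $X$ is one standardized summand (Bentkus, 2003). For our statistics, bound (14) makes this error $O\{(nh)^{-1/2}\}=O(M^{-2})$ whenever their covariance matrix is close to the identity.

Apply this first to step 1. Under $\mathcal P_G$, equation (16) and a union bound show that, with probability tending to 1,
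$$|\check m_G-E\check m_G|\le(1+\eta/2)\lambda s_G\quad\text{on }\mathcal T.$$
By equation (15), every interval in step 1 then contains $m(t)$ with a margin of order $h^2$. Its half-width is at most $\{1+\eta+o(1)\}W_n(G,G)$.

Next suppose that

$$\max_{\mathcal T}\|V_t-I_2\|\le2n^{-1/8}. \tag{19}$$

For distant points, $Z_2(t)$ and $Z_2(t')$ have correlation $O(h)$. For jointly normal variables, the absolute correlation between functions of the two variables is at most that between the variables themselves (Gebelein, 1941). Let $P_t=P\{|Z_2(t)|>u\lambda\}$. The normal approximation for rectangles then bounds the covariance of two distant exceedance indicators by $O(h)(P_t+P_{t'})+O(M^{-2})$. For other pairs the covariance is at most $(P_t+P_{t'})/2$. Summing gives

$${\rm var}\{N(u)\}\le\tilde O(1)\{1+EN(u)\}. \tag{20}$$

We also use two facts about normal tails. First, $\pi(u\lambda)=M^{-u^2+o(1)}$ and $\pi(u\lambda)\le M^{-u^2}$. Second, changing the mean and variance of a standard normal variable by $\tilde O(M^{-1/2})$ multiplies this tail probability by $1+\tilde O(M^{-1/2})$. The second fact holds because the logarithmic derivative of the tail is $O(\lambda)$ in this range.

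*The test accepts under $\mathcal P_H$.* The first requirement in test (10) follows from expressions (17) and (18). The second follows from expression (17), the normal approximation and a union bound. For the third,

$$EN(u)-M\pi(u\lambda)\le\tilde O(M^{1/2-u^2})+O(M^{-1})=\tilde O(M^{(1-u^2)/2}).$$

Bound (20) gives ${\rm var}\{N(u)\}=\tilde O(M^{1-u^2})$. Chebyshev's inequality now shows that $H$ is accepted with probability tending to 1.

*What acceptance implies under $\mathcal P_G$.* Put $\gamma_t=EZ_2(t)/\lambda$. Consider property (19) together with

$$\max_{\mathcal T}|\gamma_t|\le1+2\eta,\qquad \#\{t:|\gamma_t|\ge a\}\le M^{g(a)+2\eta}\quad\text{for all }a\in\mathcal U. \tag{21}$$

Given the pilot sample, these properties are non-random. We show that along any subsequence on which one of them fails, $H$ is rejected with probability tending to 1.

If property (19) fails, rejection follows from result (18). Assume therefore that it holds. If some $|\gamma_t|>1+2\eta$, Chebyshev's inequality at that point shows that the second requirement in test (10) fails with probability tending to 1.

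Suppose finally that the count in expression (21) is too large for some $a$. Take $u=\min(2a,1)\in\mathcal U$, for which

$$g(a)-(u-a)^2=(1-u^2)/2.$$

A two-sided normal tail increases with the absolute value of the mean. Thus at every grid point
$$P_t\ge\pi(u\lambda)\{1-\tilde O(M^{-1/2})\}-O(M^{-2}).$$
Where $|\gamma_t|\ge a$, we have $P_t\ge M^{-(u-a)^2+o(1)}$, which is of larger order than $\pi(u\lambda)$. It follows that

$$\mathcal E:=EN(u)-M\pi(u\lambda)\ge M^{(1-u^2)/2+2\eta+o(1)}.$$

The allowance $M^{(1-u^2)/2+\eta}$ in test (10) is $o(\mathcal E)$. By bound (20),
$${\rm var}\{N(u)\}\le\tilde O(1)(M^{1-u^2}+\mathcal E)=o(\mathcal E^2).$$
So $H$ is again rejected with probability tending to 1.

*Coverage.* A rejected pattern contributes no limits. It remains to prove that limits (11) cover when properties (19) and (21) hold.

Put $\xi_t=\{\mathbf Z(t)-E\mathbf Z(t)\}/\lambda$. For a non-random set of at most $M^b$ grid points, the probability that $\|\xi_t\|^2>b+\eta$ somewhere in the set is at most

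$$M^b\,M^{-(b+\eta)\{1-o(1)\}}+O(M^{-1})\to0.$$

Here we used the normal approximation for discs and $P(\chi_2^2>x)=\exp(-x/2)$. Apply this to $\mathcal T$ and to each set in expression (21). With probability tending to 1, every grid point is then of one of two types:

- type 0, where $|\gamma_t|<\eta$ and $\|\xi_t\|^2\le1+\eta$;
- type 1, where $a\le|\gamma_t|\le a+2\eta$ and $\|\xi_t\|^2\le g(a)+3\eta$ for some $a\in\mathcal U$.

Since $\check m_G=s_H(Z_1+cZ_2)$, for all $0\le v\le c$ we have

$$\frac{|T_v-E\check m_G|}{\lambda s_H}=|\xi_{t1}+v\xi_{t2}-(c-v)\gamma_t|\le p_0(v)\|\xi_t\|+(c-v)|\gamma_t|.$$

Moreover,
$$p_0(v)g(a)^{1/2}+(c-v)a\le p_1(v),\qquad 0\le a\le1.$$
For $a\le\frac12$ this is the Cauchy–Schwarz inequality, because $g(a)+a^2=\frac12$. On $[\frac12,1]$ the left-hand side is linear in $a$ and equals $c-v$ at $a=1$.

At a point of type $r$ we therefore have, for all $v$ simultaneously,

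$$|T_v-E\check m_G|\le\lambda s_H\{p_r(v)+2(1+c)\eta^{1/2}\}.$$

By equation (15) and the definition of $e$, limits (11) contain $m(t)$ with a margin of order $h^2$. Linear interpolation of $m$ on $\mathcal T$ has error $O(M^{-2})=o(h^2)$. Hence the final band covers $m$ on $\mathcal X$ with probability tending to 1.

*Width.* The difference between the upper and lower limits (11) is at most

$$\lambda s_H\max_{r,r'\in\{0,1\}}\ \min_{0\le v\le c}\{p_r(v)+p_{r'}(v)\}+2e.$$

Write $\kappa=1+c^2$ for the estimated ratio. We show that each of the three minima is at most $2\Lambda(\kappa)$.

For $(r,r')=(0,0)$, the choice $v=0$ gives $2\le2\Lambda$.

For $(1,1)$, the choice $v=c/2$ gives $(1+\kappa)^{1/2}$. This is at most 2 if $\kappa\le3$, and it is always at most $\kappa/c$.

For $(0,1)$ with $\kappa\ge3$, take $v=(c^2-1)/(2c)$. Then $p_0(v)=c-v=p_1(v)=\kappa/(2c)=\Lambda$.

For $(0,1)$ with $\kappa\le3$, put $w=(1+\kappa)^{1/2}/2\le1$ and $v=c/(2+2w)$. Then
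$$(c-v)^2-v^2=c^2w/(1+w)\le1,$$
so the second entry in the definition of $p_1(v)$ is the larger. Its square is $(c/2-v)^2+w^2=w^2(1+v^2)$. Using $c^2/4=w^2-\frac12$, we obtain

$$p_0(v)+p_1(v)=\{(1+w)^2+c^2/4\}^{1/2}=\frac{1+\sqrt{1+\kappa}}{\sqrt2}\le2\Lambda.$$

Finally, $\Lambda\ge\max(1,c/2)$ gives $1+c\le3\Lambda$, and bandwidth (9) gives $\lambda s_H\Lambda\le\{1+o(1)\}Lh^2\|K\|_2$. Whenever $H$ is accepted, it follows that

$$W\le\{1+o(1)\}Lh^2\{B+(1+9\eta^{1/2})\|K\|_2\}\le\{1+9\eta^{1/2}+o(1)\}W_n(G,H).$$

Under $\mathcal P_H$, acceptance has probability tending to 1. ∎
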